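\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lev}{\mathcal{H}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title[Annealing in relative entropy]{A necessary and sufficient cooling condition for simulated annealing to converge in relative entropy}
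\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the classical simulated annealing chain $X^{M_1}$ or Choi's improved variant $X^{M_2}$ on a finite state space, with hill-climbing constant $c$. For $c>0$, the relative entropy with respect to the current Gibbs distribution is known to vanish under the schedule $T(t)=(c+\epsilon)/\log(t+1)$. We determine all non-increasing schedules under which it vanishes, for every target function and every reversible proposal chain. Unlike the criteria for total variation, ours involves an Eyring--Kramers prefactor $a$. For example, if the global minimum is unique and $c>0$, the schedule $c/\log(\rho t\log t)$ is strongly ergodic for every $\rho>0$, but converges in relative entropy if and only if $\rho<a$. When $c=0$ the same holds for $e^{-\rho t}$. The proof rests on a two-sided estimate of the error probability that is uniform over all schedules and has the exact prefactors in its exponents. We also find an asymptotic equivalent of the relative entropy under Choi's schedule, and show that slowing a schedule down can destroy convergence in relative entropy.
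\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $U$ be a function on a finite set $\X$ whose minima we wish to find. Simulated annealing \citep{KGV83} runs a non-homogeneous Markov chain whose generator at time $t$ is reversible for the Gibbs distribution $\pi_{T(t)}$, while the temperature $T(t)$ decreases to $0$. The classical chain $X^{M_1}$ slows down uphill moves. \citet{Choi19} studied a variant $X^{M_2}$ that speeds up downhill moves instead, and whose hill-climbing constant $c_{M_2}$ is at most the classical constant $c_{M_1}$. The main result there, Theorem 3.1, states that if $c_{M_2}>0$ and
\begin{equation}\label{eq:choi}
T(t)=\frac{c_{M_2}+\epsilon}{\log(t+1)},\qquad \epsilon>0,
\end{equation}
then $X^{M_2}$ is strongly ergodic, and the relative entropy of its law with respect to $\pi_{T(t)}$ tends to $0$. Two companion theorems treat $c_{M_2}\leq0$ under a smallness condition on $T'$.

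The two conclusions stand differently in the literature. Convergence in probability and in total variation are well understood. \citet{Hajek88} characterized the schedules that lead to the global minima by an integral test. Integral tests and precise descriptions of the law were developed further by \citet{Tsitsiklis89,CC89,Catoni91a,Catoni91b,HwS92,Miclo95}, and optimal rates by \citet{Catoni92,Trouve96}. A deterministic time change turns $X^{M_2}$ into a chain with exponentially small rates, of the kind studied in this theory.

For relative entropy, we know only of sufficient conditions, even for $X^{M_1}$. They come from functional inequalities and restrict the derivative of the schedule, see \citet{HS88,Miclo92,DM99,Choi19}. Among later works, \citet{Choi20} lowers the hill-climbing constant by modifying the landscape and obtains a sufficient logarithmic schedule, while \citet{He26} bound the reverse relative entropy from above by a transport action.

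In this paper we replace \eqref{eq:choi} by a condition that is necessary and sufficient. All results hold for both $X^{M_2}$ and $X^{M_1}$, and allow repeated values of $U$ and several global minima. They are as follows.
\begin{enumerate}
\item \textbf{An exact criterion for convergence in relative entropy}: Theorem \ref{thm:main} applies to every non-increasing schedule, continuous or not, and to every sign of the hill-climbing constant.
\item \textbf{A finite-time estimate with exact exponents}: The criterion rests on Theorem \ref{thm:finite}, which gives the probability of missing the global minima up to a factor that depends neither on time nor on the schedule.
\item \textbf{Sharp thresholds for regular schedules}: In Corollary \ref{cor:regular} the criterion becomes a scalar test. One may take $\epsilon=0$ in \eqref{eq:choi}. For a unique global minimum, the threshold lies at the constant term of $c_{M_2}/T(t)=\log t+\log\log t+\log\rho$.
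\item \textbf{The exact decay under logarithmic cooling}: Theorem \ref{thm:rate} gives an asymptotic equivalent of the relative entropy under \eqref{eq:choi}.
\item \textbf{Slower cooling can fail}: By Proposition \ref{prop:slow}, no lower bound on the temperature is by itself sufficient.
\end{enumerate}

Section \ref{sec:prelim} defines the two chains and the modes of convergence. We state the results in Section \ref{sec:main} and prove them in Section \ref{sec:proof}. The Epilogue in Section \ref{sec:epilogue} concerns slow cooling, and Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{The two annealing chains $X^{M_1}$ and $X^{M_2}$}

Let $Q$ be an irreducible generator on $\X$ that is reversible for a probability measure $\pi$. We assume that $U$ is not constant and that $\min U=0$. Write
$$U_{min}=\{U=0\},\qquad D=\{U>0\},\qquad \pi_{min}=\pi(\,\cdot\mid U_{min}),\qquad B=\min_D U,\qquad R=\max U.$$
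An edge is a pair $e=\{x,y\}$ of distinct states with $\alpha(e):=\pi(x)Q(x,y)>0$. We put $(\nabla_ef)^2=(f(x)-f(y))^2$.

A \emph{cooling schedule} is a function $T$ such that $\beta=1/T:[0,\infty)\to[0,\infty)$ is non-decreasing and tends to infinity. The value $T=\infty$ is allowed, and no regularity is assumed.

\begin{definition}[The chains $X^{M_1}$ and $X^{M_2}$, \citealp{Choi19}]
The level of an edge $e=\{x,y\}$ is $\ell_1(e)=U(x)\vee U(y)$ for the classical chain and $\ell_2(e)=U(x)\wedge U(y)$ for the improved variant. For $i=1,2$, the chain $X^{M_i}$ jumps along $e$ at time $t$ at rate
$$M_{i,t}(x,y)=Q(x,y)\,e^{-\beta(t)(\ell_i(e)-U(x))}.$$
\end{definition}

From now on we fix $i\in\{1,2\}$ and write $X$ and $\ell$ for $X^{M_i}$ and $\ell_i$. The transition matrices of $X$ are $P_{s,t}$. The generator at inverse temperature $b$ is $\M_b$, so that $M_{i,t}=\M_{\beta(t)}$, and $L_b$ is the restriction of $\M_b$ to $D\times D$. Set
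$$w_b(x)=\pi(x)e^{-bU(x)},\qquad Z_b=\sum_xw_b(x),\qquad \mu_b=w_b/Z_b,\qquad \pi_{T(t)}=\mu_{\beta(t)}.$$
The generator $\M_b$ is reversible for $w_b$, with quadratic form
$$\E_b(f):=\langle-\M_bf,f\rangle_{w_b}=\sum_e\alpha(e)e^{-b\ell(e)}(\nabla_ef)^2.$$

Measures are row vectors, and $\|\cdot\|$ denotes their $\ell^1$ norm as well as the induced matrix norm. Unless we say otherwise, $C$ is a positive constant that depends only on $Q$ and $U$ and may change from line to line. We write $f\asymp g$ if $g/C\leq f\leq Cg$.

\begin{lemma}\label{lem:basic}
Let $s<t$, and let $\beta\geq0$ be non-decreasing on $[s,t]$.
\begin{enumerate}
\item\label{it:smooth} (Smoothing) There are non-decreasing $C^1$ functions $\beta_n$ that agree with $\beta$ at $s$ and $t$ and converge to $\beta$ almost everywhere. Their transition matrices from $s$ to $t$ converge to $P_{s,t}$.
\item\label{it:mono} (Monotonicity) $w_{\beta(s)}P_{s,t}\geq w_{\beta(t)}$ coordinatewise.
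\end{enumerate}
\end{lemma}

\begin{proof}
For item \eqref{it:smooth}, replace $\beta$ by $\beta(s)$ to the left of $s+1/n$ and by $\beta(t)$ to the right of $t-1/n$, and mollify at scale $1/(2n)$. By Duhamel's formula the transition matrices differ by at most $\int_s^t\|\M_{\beta_n(u)}-\M_{\beta(u)}\|\dd u$, which tends to $0$. For item \eqref{it:mono} we may therefore take $\beta\in C^1$. Since $w_b\M_b=0$, the derivative of $u\mapsto w_{\beta(u)}P_{u,t}$ is $(\partial_uw_{\beta(u)})P_{u,t}\leq0$.
\end{proof}

An \emph{exponential sum} is a finite real linear combination of functions $b\mapsto e^{sb}$ with $s\in\mathbb R$. Let $r$ be a non-zero ratio of two exponential sums. Factoring out the leading terms gives, as $b\to\infty$,
\begin{equation}\label{eq:ratio}
r(b)=Ke^{sb}(1+\varepsilon(b)),\qquad |\varepsilon(b)|+|\varepsilon'(b)|=O(e^{-\delta b}),
\end{equation}
for some $K\neq0$, $s\in\mathbb R$ and $\delta>0$. In particular $r'=O(|r|)$. If $r$ is bounded, then it converges and $r'$ decays exponentially.

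\subsection{Review of the modes of convergence}

\begin{definition}[Strong and weak ergodicity]
The chain $X$ is strongly ergodic with limit $\mu$ if $P_{s,t}(x,\cdot)\to\mu$ as $t\to\infty$ for all $s$ and $x$. It is weakly ergodic if $P_{s,t}(x,\cdot)-P_{s,t}(y,\cdot)\to0$ for all $s,x,y$.
\end{definition}

It suffices to check strong ergodicity at $s=0$, because $P_{s,t}=P_{0,s}^{-1}P_{0,t}$ and the rows of $P_{0,s}^{-1}$ sum to $1$.

\begin{definition}[Convergence in relative entropy]
Let
$$\Ent_x(t)=\sum_yP_{0,t}(x,y)\log\frac{P_{0,t}(x,y)}{\pi_{T(t)}(y)}.$$
The chain $X$ converges in relative entropy if $\Ent_x(t)\to0$ for every $x\in\X$.
\end{definition}

Since $\pi_{T(t)}\to\pi_{min}$, Pinsker's inequality shows that convergence in relative entropy implies strong ergodicity with limit $\pi_{min}$.

\section{Main results}\label{sec:main}

The results fall into two groups.
\begin{itemize}
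\item Theorems \ref{thm:main} and \ref{thm:finite} hold for all cooling schedules.
\item Corollary \ref{cor:regular} and Theorem \ref{thm:rate} give thresholds and rates for regular schedules.
\end{itemize}

We first define the parameters that enter the criterion. For $x\neq y$, let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest level of an edge on the path. Put $H(x,x)=-\infty$. The hill-climbing constant is
$$c=c_{M_i}:=\max_{x\neq y}\{H(x,y)-U(x)-U(y)\}.$$
Let $\Lev=U(D)$ be the set of positive values of $U$. For $h\in\Lev$, let $D_h=\{0<U\leq h\}$ and define the \emph{depth}
$$d_h:=\max_{x\in D_h}\Big\{\min_{o\in U_{min}}H(x,o)-U(x)\Big\}.$$
For $g\in\Lev$ and $d\in\mathbb R$, call $f:\X\to\mathbb R$ \emph{$(g,d)$-admissible} if
$$f=0\text{ on }\{U<g\},\qquad \nabla_ef=0\text{ whenever }\ell(e)<g+d,\qquad \sum_{x:\,U(x)=g}\pi(x)f(x)^2=1.$$
With $\inf\emptyset=\infty$, define the \emph{prefactor} $a_h$ by
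\begin{equation}\label{eq:a}
\lambda(g,d):=\inf_{f\ (g,d)\text{-admissible}}\ \sum_{e:\,\ell(e)=g+d}\alpha(e)(\nabla_ef)^2,\qquad a_h:=\min_{g\in\Lev,\ g\leq h}\lambda(g,d_h).
\end{equation}

\begin{proposition}[Depths, prefactors and multiplicities]\label{prop:const}
Let $h\in\Lev$.
\begin{enumerate}
\item\label{it:c} For any $o\in U_{min}$ we have $c=\max_{x\neq o}\{H(x,o)-U(x)\}$. Hence $d_h\leq d_R\leq c$, and $d_R=c$ if the global minimum is unique.
\item\label{it:a} $0<a_h<\infty$.
\item\label{it:G} As $b\to\infty$, the restriction of $(I-e^{bd_h}L_b)^{-1}$ to $D_h\times D_h$ converges to a matrix $G_h$. The spectrum of $G_h$ is real, and its largest eigenvalue is $1/(1+a_h)$.
\item\label{it:m} Let $m_h+1$ be the size of the largest Jordan block of $G_h$ for this eigenvalue. Then $m_h+1$ is at most the number of levels $g$ that attain the minimum in \eqref{eq:a}. In particular $m_h=0$ if there is only one.
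\end{enumerate}
\end{proposition}

Item \eqref{it:G} with $h=R$ says that the smallest eigenvalue of $-L_b$ is asymptotic to $a_Re^{-bd_R}$. Thus $a_R$ is a prefactor of Eyring--Kramers type, as in \citet{BEGK02}.

For a cooling schedule $T=1/\beta$ we set
$$\psi_h(r):=(1+r)^{m_h}e^{-a_hr},\qquad \theta_h(b,t):=\int_0^t\one_{\{\beta(u)>b\}}\,e^{-d_h\beta(u)}\dd u,$$
and
\begin{equation}\label{eq:Phi}
\Phi(t):=\sum_{h\in\Lev}\int_0^\infty e^{-hb}\,\psi_h\big(\theta_h(b,t)\big)\dd b.
\end{equation}
The formula can be read as follows. When the inverse temperature passes $b$, a mass of order $e^{-hb}\dd b$ at level $h$ falls out of equilibrium. By time $t$ it has had time $\theta_h(b,t)$, on its natural scale, to reach $U_{min}$. The function $\psi_h$ measures the fraction that has not arrived.

\begin{theorem}[Necessary and sufficient cooling conditions]\label{thm:main}
Let $X$ be $X^{M_2}$ or $X^{M_1}$, and let $T$ be any cooling schedule.
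\begin{enumerate}
\item\label{it:tv} If
\begin{equation}\label{eq:hajek}
\int_0^\infty e^{-c/T(t)}\dd t=\infty,
\end{equation}
then $X$ is strongly ergodic with limit $\pi_{min}$. Otherwise it is not weakly ergodic.
\item\label{it:ent} $X$ converges in relative entropy if and only if \eqref{eq:hajek} holds and
\begin{equation}\label{eq:crit}
\lim_{t\to\infty}\frac{\Phi(t)}{T(t)}=0.
\end{equation}
\end{enumerate}
\end{theorem}

Item \eqref{it:ent} is our main result. Item \eqref{it:tv} is an integral test of the classical type discussed in the Introduction, and we claim no novelty for it. We prove it because item \eqref{it:ent} needs it for arbitrary schedules. The main ingredient of the proof is the next estimate.

\begin{theorem}[Finite-time estimate with exact exponents]\label{thm:finite}
There is a constant $C=C(Q,U)$ such that, for every cooling schedule and every $t\geq0$,
$$C^{-1}\Phi(t)\leq\max_{x\in\X}\mathbb P_x(X_t\notin U_{min})\leq C\,\Phi(t).$$
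\end{theorem}

\begin{rk}[On the exponents]
The closest predecessors of Theorem \ref{thm:finite} are the estimates of \citet{Catoni91a,Catoni91b,Catoni92}, which also cover general decreasing schedules and, in the 1991 papers, keep track of prefactors. What matters here is that the upper and lower bounds contain the same $a_h$ and $m_h$, with no correction inside the exponential. Bounds with $a_h\pm\eta$ in the exponents would not yield a necessary and sufficient condition.
\end{rk}

For most explicit schedules only the top level $h=R$ matters. Write $(a,m)=(a_R,m_R)$ and $\tau(t)=\int_0^te^{-d_R/T(u)}\dd u$. Call a schedule \emph{regular} if it is $C^1$ for large $t$ and the quantity
\begin{equation}\label{eq:speed}
\beta'(t)e^{d_R\beta(t)}=\frac{|T'(t)|}{T(t)^2}\,e^{d_R/T(t)}
\end{equation}
either stays bounded or tends to infinity as $t\to\infty$. Under the hypotheses of Theorems 3.1--3.3 of \citet{Choi19}, this quantity tends to $0$.

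\begin{corollary}[Sharp thresholds for regular schedules]\label{cor:regular}
Under a regular schedule, $X$ converges in relative entropy if and only if \eqref{eq:hajek} holds and
\begin{equation}\label{eq:scalar}
\lim_{t\to\infty}\frac{\tau(t)^me^{-a\tau(t)}}{T(t)}=0.
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item\label{it:log} If $c>0$ and $T(t)=\gamma/\log(t+1)$, then $X$ converges in relative entropy if and only if $\gamma\geq c$.
\item\label{it:loglog} If $d_R=c>0$ and $T(t)=c/\log(\rho t\log t)$ for large $t$, then $X$ is strongly ergodic for every $\rho>0$. It converges in relative entropy if and only if $\rho<a$. For $\rho\geq a$, $\max_x\Ent_x(t)$ has exact order $(\log t)^{1-a/\rho}(\log\log t)^m$.
\item\label{it:exp} If $d_R=c=0$ and $T(t)=e^{-\rho t}$, then $X$ is strongly ergodic for every $\rho>0$. It converges in relative entropy if and only if $\rho<a$. For $\rho\geq a$, $\max_x\Ent_x(t)$ has exact order $t^me^{(\rho-a)t}$.
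\item\label{it:rest} If $d_R<c$ or $c<0$, then under a regular schedule $X$ converges in relative entropy if and only if \eqref{eq:hajek} holds.
\end{enumerate}
\end{corollary}

\begin{rk}[An example]
Let $Q$ have unit rates between neighbours on a path of three states, where $U$ takes the values $0,u,v$ in this order and $0<v<u$. Formula \eqref{eq:a} gives $(c,a,m)=(0,1,0)$ for $X^{M_2}$ and $(c,a,m)=(u-v,\frac12,0)$ for $X^{M_1}$. Thus $X^{M_2}$ converges in relative entropy under $T(t)=e^{-\rho t}$ exactly when $\rho<1$. The schedules listed for this case in \citet[Theorem 3.3]{Choi19} are $(t+1)^{-\gamma}$ with $0<\gamma<1$.
\end{rk}

Finally we return to the schedule \eqref{eq:choi}. Let $v_b$ be the solution of the Poisson equation
$$-\M_bv_b=U-\mu_b(U),\qquad \mu_b(v_b)=0.$$

\begin{theorem}[Exact decay of the relative entropy under logarithmic cooling]\label{thm:rate}
Suppose that $c>0$ and $T(t)=(c+\epsilon)/\log(t+1)$ with $\epsilon>0$. There are $K,\gamma>0$ such that, for every $x\in\X$, as $t\to\infty$,
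$$\Ent_x(t)\sim\tfrac12\,\beta'(t)^2\,\mu_{\beta(t)}\big(v_{\beta(t)}^2\big)\sim Kt^{-\gamma}.$$
If $U_{min}=\{o\}$, then
$$\gamma=2-\frac{\max_{y\neq o}\{2H(y,o)-3U(y)\}}{c+\epsilon}.$$
\end{theorem}

The first equivalent is the one suggested by the adiabatic, or linear response, approximation of statistical physics. See \citet{Tanaka08} for a use of that approximation in annealing.

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:const}}

Concatenating paths gives $H(x,z)\leq H(x,y)\vee H(y,z)$. Therefore the set
$$\mathcal A(x,u):=\{y:\ H(x,y)<u\},$$
which contains $x$, has two properties. Every edge leaving it has level at least $u$. Also, if $H(x,o)\geq u$, then $H(y,o)\geq u$ for all $y\in\mathcal A(x,u)$, and in particular $o\notin\mathcal A(x,u)$.

We begin with item \eqref{it:c}. Let $x\neq y$, labelled so that $H(x,o)\geq H(y,o)$. Then $x\neq o$ and $H(x,y)-U(x)-U(y)\leq H(x,o)-U(x)$. Taking $y=o$ in the definition of $c$ gives the opposite inequality. The other assertions follow from the definition of $d_h$.

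For item \eqref{it:a}, note that truncating $f$ at $\pm(\min\pi)^{-1/2}$ preserves admissibility and does not increase any $(\nabla_ef)^2$. So the infimum in \eqref{eq:a} is attained when it is finite. Suppose that $\lambda(g,d_h)=0$ with $g\leq h$. A minimizer is then constant along all edges of level at most $g+d_h$. These edges join each state of level $g$ to $U_{min}$, so the minimizer vanishes on $\{U=g\}$. This contradicts its normalization, and so $a_h>0$.

Next let $x$ attain the maximum defining $d_h$, and put $\mathcal A=\mathcal A(x,U(x)+d_h)$. This set avoids $U_{min}$, and $\min_{o\in U_{min}}H(y,o)\geq U(x)+d_h$ for $y\in\mathcal A$. By the maximality of $d_h$ we have $U\geq U(x)$ on $\mathcal A$. Hence a multiple of $\one_{\mathcal A}$ is $(U(x),d_h)$-admissible, and $a_h<\infty$.

We turn to items \eqref{it:G} and \eqref{it:m}. For $d\in\mathbb R$, let $G^d(b)=(I-e^{bd}L_b)^{-1}$. This resolvent is substochastic, and its entries are ratios of exponential sums. Hence it converges. By reversibility,
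\begin{equation}\label{eq:rev}
e^{b(U(y)-U(x))}\,G^d(b)(x,y)=\frac{\pi(y)}{\pi(x)}\,G^d(b)(y,x),
\end{equation}
so the $(x,y)$ entry of the limit vanishes when $U(y)>U(x)$. The limit is thus block triangular, with one diagonal block for each $g\in\Lev$, and these blocks are self-adjoint with respect to $\pi$.

Extend functions on $D$ by $0$ on $U_{min}$. The block of $G^d(b)$ at level $g$ is a compression of a positive operator on $\ell^2(D,w_b)$, so its largest eigenvalue is
$$\sup_{f\neq0}\frac{\sum_{U(x)=g}w_b(x)f(x)^2}{\langle f,f\rangle_{w_b}+e^{bd}\E_b(f)}=\frac1{1+\Lambda_b}.$$
Here $\Lambda_b$ is the infimum of
$$\sum_{x:\,U(x)\neq g}\pi(x)e^{-b(U(x)-g)}f(x)^2+\sum_e\alpha(e)e^{-b(\ell(e)-g-d)}(\nabla_ef)^2$$
over $f$ vanishing on $U_{min}$ with $\sum_{U(x)=g}\pi(x)f(x)^2=1$. Testing with admissible functions gives $\limsup\Lambda_b\leq\lambda(g,d)$. By truncation, minimizers can be chosen in a fixed compact set. Along a sequence $b\to\infty$ on which $\Lambda_b$ is bounded, each of their accumulation points is admissible. This gives $\liminf\Lambda_b\geq\lambda(g,d)$.

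Taking $d=d_h$ and $g\leq h$ proves item \eqref{it:G}. Item \eqref{it:m} follows because the diagonal blocks are diagonalizable, and the minimal polynomial of a block triangular matrix divides the product of those of its diagonal blocks. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We take Theorem \ref{thm:finite} for granted. Its proof in Section \ref{subsec:finite} does not use the present subsection.

We also need the spectral gap bound of \citet{HS88} and \citet[Lemma 4.1]{Choi19}. It states that for some $A>0$, all $b\geq0$ and all $f$,
\begin{equation}\label{eq:gap}
\E_b(f)\geq Ae^{-cb}\sum_xw_b(x)\big(f(x)-\mu_b(f)\big)^2.
\end{equation}
Indeed, for $o\in U_{min}$ and $x\neq o$, the Cauchy--Schwarz inequality along an optimal path gives $w_b(x)(f(x)-f(o))^2\leq Ce^{b(H(x,o)-U(x))}\E_b(f)$.

\subsubsection{Proof of Theorem \ref{thm:main} item \eqref{it:tv}}

Assume \eqref{eq:hajek}. Fix $s<t$ and $f:\X\to[0,1]$, and put
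$$f_u=P_{u,t}f,\qquad V(u)=\sum_xw_{\beta(u)}(x)\big(f_u(x)-\mu_{\beta(u)}(f_u)\big)^2.$$
If $\beta\in C^1$, then the backward equation, \eqref{eq:gap} and $\partial_uw_{\beta(u)}\leq0$ give
$$V'(u)\geq2Ae^{-c\beta(u)}V(u)+\partial_uZ_{\beta(u)}.$$
Since $V(t)\leq1$ and $Z_{\beta(s)}-Z_{\beta(t)}\leq e^{-B\beta(s)}$, integration yields
$$V(s)\leq\exp\Big\{-2A\int_s^te^{-c\beta(u)}\dd u\Big\}+e^{-B\beta(s)}.$$
By Lemma \ref{lem:basic}\eqref{it:smooth}, this holds for every schedule. For $o,o'\in U_{min}$ we have $(f_s(o)-f_s(o'))^2\leq CV(s)$, so
$$\limsup_{t\to\infty}\|P_{s,t}(o,\cdot)-P_{s,t}(o',\cdot)\|\leq Ce^{-B\beta(s)/2}.$$
By Lemma \ref{lem:basic}\eqref{it:mono}, both $w_{\beta(s)}$ and $w_{\beta(s)}P_{s,t}$ dominate $\pi\one_{U_{min}}$, and their excess mass is at most $e^{-B\beta(s)}$. Hence $\|\pi_{min}P_{s,t}-\pi_{min}\|\leq Ce^{-B\beta(s)}$. The Markov property at time $s$ and Theorem \ref{thm:finite} now give
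$$\limsup_{t\to\infty}\|P_{0,t}(x,\cdot)-\pi_{min}\|\leq C\Phi(s)+Ce^{-B\beta(s)/2}.$$
Since $d_h\leq c$, condition \eqref{eq:hajek} implies that $\theta_h(b,s)\to\infty$ as $s\to\infty$, for all $h$ and $b$. So $\Phi(s)\to0$ by dominated convergence, and $X$ is strongly ergodic.

Now assume that the integral in \eqref{eq:hajek} is finite. Fix $o\in U_{min}$, choose $x\neq o$ with $H(x,o)-U(x)=c$, and let $\mathcal A=\mathcal A(x,U(x)+c)$. Then $o\notin\mathcal A$, and $U\geq U(x)$ on $\mathcal A$ by the maximality of $c$.

Let $(S,y)$ be either $(\mathcal A,x)$ or $(\mathcal A^c,o)$, and put $q_u=e^{\beta(u)U(y)}w_{\beta(u)}\one_S$. This vector is non-increasing in $u$, and hence converges. Edges leaving $S$ have level at least $U(y)+c$, so reversibility gives $\|q_u\M_{\beta(u)}\|\leq Ce^{-c\beta(u)}$. The function $u\mapsto q_uP_{u,t}\one_{S^c}$ vanishes at $u=t$. Differentiating it for $C^1$ schedules and then applying Lemma \ref{lem:basic}\eqref{it:smooth}, we obtain
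$$\pi(y)P_{s,t}(y,S^c)\leq\|q_s-q_t\|+C\int_s^\infty e^{-c\beta(u)}\dd u.$$
For large $s$ and all $t\geq s$ we therefore have $P_{s,t}(x,\mathcal A)\geq3/4$ and $P_{s,t}(o,\mathcal A)\leq1/4$. So $X$ is not weakly ergodic.

\subsubsection{Proof of Theorem \ref{thm:main} item \eqref{it:ent}}

Convergence in relative entropy implies strong ergodicity, and hence \eqref{eq:hajek}. We may therefore assume \eqref{eq:hajek}. Write
$$\Ent_x(t)=\beta(t)\,\mathbb E_xU(X_t)+\log Z_{\beta(t)}+\sum_yP_{0,t}(x,y)\log\frac{P_{0,t}(x,y)}{\pi(y)}.$$
The second term tends to $\log\pi(U_{min})$, and by item \eqref{it:tv} the third tends to $-\log\pi(U_{min})$. Since $B\one_D\leq U\leq R\one_D$, Theorem \ref{thm:finite} gives
\begin{equation}\label{eq:entPhi}
C^{-1}\beta(t)\Phi(t)-o(1)\leq\max_x\Ent_x(t)\leq C\beta(t)\Phi(t)+o(1).
\end{equation}
This proves item \eqref{it:ent}. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{subsec:finite}

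The proof uses two lemmas, which we prove at the end of this subsection. The first splits $L_b$ according to its time scales. The second shows that the error terms of this splitting do not accumulate, whatever the schedule.

Matrices are now indexed by $D$ and act on row vectors. Let $V_h$ be the space of vectors supported in $D_h$, let $\xi_h=\one_{D_h}\in V_h$, and let $\one$ be the column vector of ones. A matrix function $Y(b)$ is \emph{small} if, for some $\delta>0$ and all large $b$,
\begin{equation}\label{eq:small}
|Y(b)(x,y)|\leq C\min\big\{e^{-\delta b},\,e^{-b(U(y)-U(x))}\big\},\qquad x,y\in D.
\end{equation}

\begin{lemma}[Separation of time scales]\label{lem:scales}
There are a finite set $\mathcal D\subset\mathbb R$, a decomposition $\mathbb R^D=\bigoplus_{d\in\mathcal D}E_d$ with projections $\Pi_d$, matrices $K_d=\Pi_dK_d\Pi_d$, and, for large $b$, an invertible $C^1$ matrix function $W(b)$ with the following properties.
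\begin{enumerate}
\item\label{it:s1} We have
$$W(b)^{-1}L_bW(b)=\sum_{d\in\mathcal D}e^{-bd}\big(K_d+N_d(b)\big),\qquad N_d=\Pi_dN_d\Pi_d.$$
The functions $N_d$, $N:=W^{-1}W'$ and $W-I$ are small.
\item\label{it:s2} The matrices $\Pi_d$ and $K_d$ preserve every $V_h$. For some $\kappa>0$ and all $r\geq0$, we have $\|e^{rK_d}\Pi_d\|\leq Ce^{-2\kappa r}$.
\item\label{it:s3} For $h\in\Lev$ we have $d_h\in\mathcal D$, and $V_h\cap E_d=\{0\}$ if $d>d_h$. For $r\geq0$ and $v\in V_h$,
$$\|ve^{rK_{d_h}}\Pi_{d_h}\|\leq C\psi_h(r)\|v\|,\qquad \xi_he^{rK_{d_h}}\Pi_{d_h}\one\geq\psi_h(r)/C.$$
\end{enumerate}
\end{lemma}

Fix $\delta>0$ that works in \eqref{eq:small} for $N_d$, $N$ and $W-I$, and that is smaller than every gap between distinct values of $U$. Fix $b_*>0$ such that for $b\geq b_*$ the lemma applies, $W(b)^{-1}$ is bounded, and
\begin{equation}\label{eq:bstar}
\kappa e^{-bd}\geq a_he^{-bd_h}\qquad\text{for all } h\in\Lev\text{ and }d\in\mathcal D\text{ with } d<d_h.
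\end{equation}
Put
$$\tau_d(s,u)=\int_s^ue^{-d\beta(r)}\dd r,\qquad \phi_h(s,u)=\psi_h\big(\tau_{d_h}(s,u)\big),\qquad \bar P_{s,u}=\sum_{d\in\mathcal D}e^{\tau_d(s,u)K_d}\Pi_d.$$
Thus $\bar P$ is the propagator of $\bar L_u:=\sum_de^{-d\beta(u)}K_d$.

We record some elementary facts. For $r,r'\geq0$,
\begin{equation}\label{eq:psi}
e^{-a_hr'}\psi_h(r)\leq\psi_h(r+r')\leq\psi_h(r)\psi_h(r')\leq C\psi_h(r),\qquad\text{and so}\qquad \int_r^\infty\psi_h\leq C\psi_h(r).
\end{equation}
As $\theta_h(b,t)$ is non-increasing in $b$, it follows that for each fixed $b_0$ the integral in \eqref{eq:Phi} over $[0,b_0]$ is at most a constant times the integral over $[b_0,b_0+1]$. Hence, with constants depending on $b_0$,
\begin{equation}\label{eq:cut}
\Phi(t)\asymp\sum_{h\in\Lev}\int_{b_0}^\infty e^{-hb}\psi_h\big(\theta_h(b,t)\big)\dd b.
\end{equation}
Moreover, if $\beta\geq b_*$ on $(s,u)$, then
\begin{equation}\label{eq:compare}
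\phi_g(s,u)\leq C\phi_h(s,u)\qquad\text{for }g\leq h.
\end{equation}
When $d_g=d_h$, this follows from Lemma \ref{lem:scales}\eqref{it:s3}, since $\xi_g\in V_h$. When $d_g<d_h$, the lemma gives $\psi_g(r)\leq Ce^{-2\kappa r}$, and we use \eqref{eq:bstar}.

Let $b_0\geq b_*$ be a constant, to be chosen in Step 2 in terms of $Q$ and $U$ only. The theorem is trivial for $t=0$, so let $t>0$. Neither $P_{0,t}$ nor $\Phi(t)$ depends on the values of $\beta$ at $0$ and $t$, so we may assume that $\beta(0)=0$ and $\beta(t)\geq b_0$. We may also assume that $\beta$ is $C^1$ on $[0,t]$. Indeed, under the approximation of Lemma \ref{lem:basic}\eqref{it:smooth}, $\theta_h(b,t)$ converges for all but countably many $b$, so $\Phi(t)$ converges too.

Choose $t_0\leq t$ with $\beta(t_0)=b_0$, and for $u\in[t_0,t]$ define
\begin{align*}
F_h(u)&=e^{-h\beta(u)}+\int_{t_0}^u\phi_h(s,u)\,e^{-h\beta(s)}\dd\beta(s),\\
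\widetilde F_h(u)&=e^{-h\beta(u)}+\int_{t_0}^u\phi_h(s,u)\,e^{-h\beta(s)}\,e^{-\delta(\beta(u)-\beta(s))}\dd\beta(s).
\end{align*}
If $\beta'(s)>0$, then $\theta_h(\beta(s),t)=\tau_{d_h}(s,t)$. If $b\geq\beta(t)$, then $\theta_h(b,t)=0$. Substituting $b=\beta(s)$ in \eqref{eq:cut} therefore gives
\begin{equation}\label{eq:PhiF}
\Phi(t)\asymp\sum_{h\in\Lev}F_h(t).
\end{equation}

\begin{lemma}[Errors do not accumulate]\label{lem:duhamel}
Let $y_u=\beta'(u)y_u^*+\sum_{d\in\mathcal D}e^{-d\beta(u)}y_u^d$, where $y^*_u\in V_h$ and $y_u^d\in V_h\cap E_d$ are continuous in $u\in[t_0,t]$ and have norm at most $\widetilde F_h(u)$. Then, for all $t'\in[t_0,t]$,
$$\Big\|\int_{t_0}^{t'}y_u\bar P_{u,t'}\dd u\Big\|\leq CF_h(t'),$$
where $C$ does not depend on $b_0$.
\end{lemma}

\smallskip\noindent\emph{Step 1: reduction to the killed chain.}
Let $P^D_{s,u}\geq0$ be the propagator of $L_{\beta(\cdot)}$. Put $p_u=\pi P_{0,u}$ and $\bar w_u=w_{\beta(u)}$, and note that $\max_xP_{0,t}(x,D)\asymp p_t(D)$. For a family $q=(q_u)$ of measures on $\X$, set
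$$\mathcal I(q)=q_{t_0}|_D\,P^D_{t_0,t}+\int_{t_0}^t\sum_{o\in U_{min}}q_u(o)\,\M_{\beta(u)}(o,\cdot)|_D\,P^D_{u,t}\dd u.$$
The forward equation for $p$, the identity $\bar w_u\M_{\beta(u)}=0$ and Duhamel's formula give
$$\mathcal I(p)=p_t|_D,\qquad \mathcal I(\bar w)=\bar w_t|_D+\int_{t_0}^t(-\partial_u\bar w_u)|_D\,P^D_{u,t}\dd u.$$
By Lemma \ref{lem:basic}\eqref{it:mono}, $\bar w_u\leq p_u\leq1$. Every coordinate of $\bar w$ that occurs in the definition of $\mathcal I(\bar w)$ is at least $e^{-Rb_0}\min\pi$. Hence $\mathcal I(p)\asymp\mathcal I(\bar w)$ coordinatewise.

For $x\in D$ we have
$$-\partial_u\bar w_u(x)=\beta'(u)U(x)\pi(x)e^{-\beta(u)U(x)}\asymp\beta'(u)\sum_{k\in\Lev}e^{-k\beta(u)}\xi_k(x).$$
We conclude, with constants depending on $b_0$, that
\begin{equation}\label{eq:step1}
\max_xP_{0,t}(x,D)\asymp\sum_{k\in\Lev}\big(e^{-k\beta(t)}+\|\nu^k_t\|\big),\qquad \nu^k_u:=\int_{t_0}^u\xi_kP^D_{s,u}\,e^{-k\beta(s)}\dd\beta(s).
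\end{equation}

\smallskip\noindent\emph{Step 2: decomposition according to the highest level reached.}
In this step the constants do not depend on $b_0$. For each $d$, choose a basis of $E_d$ adapted to the increasing family $(V_h\cap E_d)_{h\in\Lev}$. Give each basis vector the smallest level $h$ for which it lies in $V_h$. Since $V_h=\bigoplus_d(V_h\cap E_d)$, the basis vectors of level at most $h$ span $V_h$.

Let $S_h$ be the coordinate projection onto the basis vectors of level $h$, and let $S_{\leq h}=\sum_{g\leq h}S_g$. These projections commute with every $\Pi_d$, and $S_h$ annihilates all vectors supported in $\{U<h\}$. So if $Y$ is one of $N$, $N_d$, $W-I$ and $v\in V_g$, then \eqref{eq:small} gives
\begin{equation}\label{eq:Y}
\|vY(b)\|\leq Ce^{-\delta b}\|v\|,\qquad \|vY(b)S_h\|\leq Ce^{-(h-g)b}\|v\|\quad(g<h).
\end{equation}
These two factors turn $F$ into $\widetilde F$. Precisely, \eqref{eq:compare} and the choice of $\delta$ give
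\begin{equation}\label{eq:FF}
e^{-\delta\beta(u)}F_h(u)\leq e^{-\delta b_0}\widetilde F_h(u),\qquad e^{-(h-g)\beta(u)}F_g(u)\leq C\widetilde F_h(u)\quad(g<h).
\end{equation}

Fix $k\in\Lev$ and let $z_u=\nu^k_uW(\beta(u))$. By Lemma \ref{lem:scales}\eqref{it:s1},
$$z'=z\bar L+z\mathcal N+\beta'e^{-k\beta}\xi_kW,\qquad z_{t_0}=0,\qquad \mathcal N:=\beta'N+\sum_de^{-d\beta}N_d,$$
where $W$, $N$ and $N_d$ are evaluated at $\beta(u)$. For $h\in\Lev$ with $h\geq k$, define $z^h$ by $z^h_{t_0}=0$ and
\begin{align}
(z^k)'&=z^k\bar L+z^k\mathcal NS_{\leq k}+\beta'e^{-k\beta}\xi_k(W-I)S_{\leq k}+\beta'e^{-k\beta}\xi_k,\label{eq:zk}\\
(z^h)'&=z^h\bar L+z^h\mathcal NS_{\leq h}+\sum_{k\leq g<h}z^g\mathcal NS_h+\beta'e^{-k\beta}\xi_k(W-I)S_h,\qquad h>k.\label{eq:zh}
\end{align}
Then $z^h_u\in V_h$. The sum of these equations is the equation for $z$, so $z=\sum_{h\geq k}z^h$.

Let $\Gamma_h=\max_{u\in[t_0,t]}\|z_u^h\|/F_h(u)$, which is finite. Regard all terms after the first on the right of \eqref{eq:zk} or \eqref{eq:zh} as a forcing term. By \eqref{eq:Y} and \eqref{eq:FF}, this forcing term has the form required in Lemma \ref{lem:duhamel}, with components of norm at most
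$$C\Big(1+e^{-\delta b_0}\Gamma_h+\sum_{k\leq g<h}\Gamma_g\Big)\widetilde F_h(u).$$
Duhamel's formula and that lemma give
$$\Gamma_h\leq C\Big(1+e^{-\delta b_0}\Gamma_h+\sum_{k\leq g<h}\Gamma_g\Big).$$
If $b_0$ is so large that $Ce^{-\delta b_0}\leq1/2$, induction on $h$ shows that
\begin{equation}\label{eq:upper}
\|z^h_u\|\leq CF_h(u),\qquad h\geq k,\quad u\in[t_0,t].
\end{equation}

We now apply Lemma \ref{lem:duhamel} to the second and third terms of \eqref{eq:zk} alone. Using \eqref{eq:upper}, we get
$$\Big\|z^k_t-\int_{t_0}^t\xi_k\bar P_{s,t}\,e^{-k\beta(s)}\dd\beta(s)\Big\|\leq Ce^{-\delta b_0}F_k(t).$$
Multiply the vector inside the norm on the right by $\Pi_{d_k}\one$. The lower bound in Lemma \ref{lem:scales}\eqref{it:s3} yields
$$F_k(t)-e^{-k\beta(t)}\leq C\|z_t^k\|+Ce^{-\delta b_0}F_k(t).$$
We fix $b_0$ so large that the last term can also be absorbed, for every $k$. Then
\begin{equation}\label{eq:lower}
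F_k(t)\leq C\big(e^{-k\beta(t)}+\|z_t^k\|\big).
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.}
The matrices $W$ and $W^{-1}$ are bounded, so \eqref{eq:upper} gives
$$e^{-k\beta(t)}+\|\nu_t^k\|\leq C\sum_{h\in\Lev}F_h(t).$$
Writing $z^k=z-\sum_{h>k}z^h$ in \eqref{eq:lower} and using \eqref{eq:upper} again, we find
$$F_k(t)\leq C\Big(e^{-k\beta(t)}+\|\nu_t^k\|+\sum_{h>k}F_h(t)\Big).$$
Downward induction on $k$, starting at $k=R$, now shows that
$$\sum_{h\in\Lev}F_h(t)\asymp\sum_{k\in\Lev}\big(e^{-k\beta(t)}+\|\nu^k_t\|\big).$$
Together with \eqref{eq:PhiF} and \eqref{eq:step1}, this proves Theorem \ref{thm:finite}, subject to the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:scales}]
The decomposition by time scales follows \citet{CWSC83}, and $W$ is a transformation function in the sense of \citet{Kato66}. The additional point is to retain the second bound in \eqref{eq:small}.

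Let $J_b$ be the diagonal matrix with entries $e^{bU(x)}$. The norm $\|Y\|_b=\|Y\|\vee\|J_b^{-1}YJ_b\|$ is submultiplicative. A function $Y$ is small exactly when $\|Y(b)\|_b$ is bounded and $\|Y(b)\|$ decays exponentially. Call a $C^1$ function $Y$ \emph{tame} if $\|Y(b)\|_b$ is bounded for large $b$ and $Y'$ is small. We use three properties of this class.
\begin{itemize}
\item A tame $Y$ has a limit $Y(\infty)$, and integrating \eqref{eq:small} shows that $Y-Y(\infty)$ is small. The $(x,y)$ entry of $Y(\infty)$ vanishes if $U(y)>U(x)$. So $Y(\infty)$ preserves every $V_h$ and is tame as a constant function.
\item Sums and products of tame functions are tame. The product of a tame function and a small function is small.
\item If $Y$ is tame and $|\det Y|$ is bounded below, then $Y^{-1}$ is tame. To see this, apply Cramer's rule to $Y$ and to $J_b^{-1}YJ_b$, and use $(Y^{-1})'=-Y^{-1}Y'Y^{-1}$.
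\end{itemize}
Each resolvent $G^d$ is tame. Indeed, by \eqref{eq:ratio} its derivative decays exponentially, and \eqref{eq:rev} and the derivative of \eqref{eq:rev} bound $\|G^d(b)\|_b$ and $\|(G^d)'(b)\|_b$.

Let $\lambda_1(b)\geq\dots\geq\lambda_{|D|}(b)>0$ be the eigenvalues of $-L_b$. Their $j$th elementary symmetric function is a positive exponential sum, and it is comparable to $\lambda_1\cdots\lambda_j$. Hence each $\lambda_j(b)$ is comparable to $e^{-bd}$ for some real $d$, which we call its exponent. Let $\mathcal D$ be the set of exponents.

Fix $d\in\mathcal D$. The eigenvalue $(1+e^{bd}\lambda_j(b))^{-1}$ of $G^d(b)$ stays in a compact subinterval of $(0,1)$ if $\lambda_j$ has exponent $d$. Otherwise it tends to $0$ or $1$. Let $\mathcal C$ be a circle with that subinterval inside it and with $0$ and $1$ outside. Then $(\zeta-G^d)^{-1}$ is tame, uniformly in $\zeta\in\mathcal C$. Therefore so are
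$$\Pi_d(b)=\frac1{2\pi \mathrm i}\oint_{\mathcal C}(\zeta-G^d(b))^{-1}\dd\zeta,\qquad K_d(b)=\frac1{2\pi \mathrm i}\oint_{\mathcal C}(1-\zeta^{-1})(\zeta-G^d(b))^{-1}\dd\zeta.$$
For large $b$, $\Pi_d(b)$ is the spectral projection of $L_b$ for the eigenvalues of exponent $d$, and $K_d(b)=e^{bd}L_b\Pi_d(b)$. Let $\Pi_d$ and $K_d$ be their limits. The $\Pi_d$ are complementary projections, and we let $E_d$ be their ranges.

Put $W(b)=\sum_d\Pi_d(b)\Pi_d$. This function is tame, tends to $I$, and satisfies $\Pi_d(b)W(b)=W(b)\Pi_d$. Item \eqref{it:s1} follows, with $N_d(b)=W(b)^{-1}K_d(b)W(b)-K_d$. The eigenvalues of $K_d$ on $E_d$ are limits of the numbers $-e^{bd}\lambda_j(b)$ with $\lambda_j$ of exponent $d$. They are thus real and strictly negative, which gives item \eqref{it:s2}.

Now let $h\in\Lev$, and set $\Pi_{d_h}=K_{d_h}=0$ if $d_h\notin\mathcal D$. Taking limits block by block in item \eqref{it:s1} gives, for $r>0$,
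\begin{align}
\lim_{b\to\infty}(I-e^{bd_h}L_b)^{-1}&=\sum_{d>d_h}\Pi_d+(I-K_{d_h})^{-1}\Pi_{d_h},\label{eq:lim1}\\
\lim_{b\to\infty}\exp\{re^{bd_h}L_b\}&=\sum_{d>d_h}\Pi_d+e^{rK_{d_h}}\Pi_{d_h}.\label{eq:lim2}
\end{align}
The matrix \eqref{eq:lim1} acts on $V_h$ as $G_h$, whose largest eigenvalue is $1/(1+a_h)\in(0,1)$. It follows that $V_h\cap E_d=\{0\}$ for $d>d_h$, and that $d_h\in\mathcal D$. It also follows that the largest eigenvalue of $K_{d_h}$ on $V_h\cap E_{d_h}$ is $-a_h$, with largest Jordan block of size $m_h+1$.

Hence the norm of $e^{rK_{d_h}}\Pi_{d_h}$ on $V_h$ is comparable to $\psi_h(r)$ for $r\geq0$. By \eqref{eq:lim2}, and by continuity at $r=0$, the rows of this matrix indexed by $D_h$ are non-negative. The sum of their entries is therefore at least that norm. This proves item \eqref{it:s3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:duhamel}]
We write $t$ for $t'$. Within this proof we drop the index $h$ from $a_h$, $m_h$, $\psi_h$, $\phi_h$, $F_h$ and $\widetilde F_h$. Put
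$$\sigma(u)=\tau_{d_h}(t_0,u),\qquad \omega(u)=\sigma(u)+\beta(u),\qquad f(u)=\phi(u,t)e^{-h\beta(u)}.$$
Insert the identity $e^{-h\beta(u)}=e^{-h\beta(t)}+h\int_u^te^{-h\beta(s)}\dd\beta(s)$ into the definition of $f$. By \eqref{eq:psi}, we have $\phi(u,t)\leq C\phi(s,t)$ for $u\leq s$, and $\int_{t_0}^s\phi(u,t)\dd\sigma(u)\leq C\phi(s,t)$. Fubini's theorem and the trivial bound $\int f\dd\beta\leq F(t)$ then give
\begin{equation}\label{eq:f}
f(u)\leq CF(t),\qquad \int_{t_0}^tf\dd\omega\leq CF(t).
\end{equation}

For $d>d_h$ we have $y^d=0$. Next let $d<d_h$. By Lemma \ref{lem:scales}\eqref{it:s2} and \eqref{eq:bstar},
\begin{equation}\label{eq:fast}
\|e^{\tau_d(u,t)K_d}\Pi_d\|\leq Ce^{-\kappa\tau_d(u,t)}e^{-a(\sigma(t)-\sigma(u))}.
\end{equation}
The first inequalities in \eqref{eq:psi} and \eqref{eq:f} show that $F(u)e^{-a(\sigma(t)-\sigma(u))}\leq CF(t)$. Since $\widetilde F\leq F$, the contribution of $y^d$ is at most
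$$CF(t)\int_{t_0}^te^{-\kappa\tau_d(u,t)}e^{-d\beta(u)}\dd u\leq CF(t)/\kappa.$$

It remains to treat $y^*$ and $y^{d_h}$. By \eqref{eq:fast} and Lemma \ref{lem:scales}\eqref{it:s3}, the norm of $\bar P_{u,t}$ on $V_h$ is at most $C\phi(u,t)$. So their contribution is at most a constant times
\begin{equation}\label{eq:double}
\int_{t_0}^t\widetilde F(u)\phi(u,t)\dd\omega(u)\leq\int_{t_0}^tf\dd\omega+\iint_{t_0\leq s\leq u\leq t}j(s,u)\dd\omega(s)\dd\omega(u),
\end{equation}
where, with $r=\sigma(u)-\sigma(s)$ and $\Delta=\beta(u)-\beta(s)$,
$$j(s,u)=\psi(r)\,\phi(u,t)\,e^{-h\beta(s)}e^{-\delta\Delta}.$$
We can compare $j(s,u)$ with the value of $f$ at either end of $[s,u]$:
$$j(s,u)\leq(1+r)^me^{-\delta\Delta}f(s),\qquad j(s,u)\leq(1+r)^me^{-ar+h\Delta}f(u).$$
Use the first bound if $h\Delta\geq ar/2$, and the second otherwise. In either case the coefficient is at most $Ce^{-\eta(r+\Delta)}$, for some $\eta>0$ that depends only on $a$, $h$ and $\delta$. Thus
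$$j(s,u)\leq Ce^{-\eta(\omega(u)-\omega(s))}\big(f(s)+f(u)\big).$$
The double integral in \eqref{eq:double} is therefore at most $(2C/\eta)\int_{t_0}^tf\dd\omega$, and \eqref{eq:f} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:regular}}

In this subsection and the next, constants may depend on the schedule. Since $\theta_R(b,t)\leq\tau(t)$, the bounds \eqref{eq:psi}, \eqref{eq:cut} and \eqref{eq:compare} give
\begin{equation}\label{eq:sandwich}
C^{-1}\psi_R(\tau(t))\leq\Phi(t)\leq C\int_0^\infty e^{-Bb}\psi_R\big(\theta_R(b,t)\big)\dd b.
\end{equation}
Assume \eqref{eq:hajek}. Then $\tau(t)\to\infty$, and \eqref{eq:scalar} says that $\beta(t)\psi_R(\tau(t))\to0$.

Suppose that \eqref{eq:speed} stays bounded. For large $t$ and $b\leq\beta(t)/2$ we have
$$\theta_R(b,t)\geq\theta_R(\beta(t)/2,t)\geq\beta(t)/C.$$
Splitting the integral in \eqref{eq:sandwich} at $\beta(t)/2$ shows that $\Phi(t)\leq Ce^{-\beta(t)/C}$. So \eqref{eq:crit} and \eqref{eq:scalar} both hold.

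Suppose instead that \eqref{eq:speed} tends to infinity. Then $e^{-d_R\beta}\leq B\beta'/(2a)$ from some time on. Therefore, for all $b$ and $t$,
$$\tau(t)-\theta_R(b,t)\leq\int_0^\infty\one_{\{\beta(u)\leq b\}}e^{-d_R\beta(u)}\dd u\leq C+\frac{Bb}{2a}.$$
By \eqref{eq:psi}, $\psi_R(\theta_R(b,t))\leq Ce^{Bb/2}\psi_R(\tau(t))$. Hence $\Phi(t)\asymp\psi_R(\tau(t))$, and \eqref{eq:crit} is equivalent to \eqref{eq:scalar}. This proves the first assertion.

In item \eqref{it:log}, condition \eqref{eq:hajek} holds exactly when $\gamma\geq c$, and then \eqref{eq:speed} is bounded.

In items \eqref{it:loglog} and \eqref{it:exp}, condition \eqref{eq:hajek} holds and \eqref{eq:speed} tends to infinity. We have $\tau(t)=\rho^{-1}\log\log t+O(1)$ and $\tau(t)=t$ respectively. So $\beta(t)\Phi(t)$ has order $(\log t)^{1-a/\rho}(\log\log t)^m$ and $t^me^{(\rho-a)t}$ respectively, and we apply \eqref{eq:entPhi}.

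For item \eqref{it:rest}, it suffices to show that \eqref{eq:speed} cannot tend to infinity under \eqref{eq:hajek}. If $c<0$, then $d_R<0$ and \eqref{eq:speed} is integrable at infinity. If $d_R<c$ and \eqref{eq:speed} tends to infinity, then eventually $e^{-c\beta}\leq\beta'e^{-(c-d_R)\beta}$. The right-hand side is integrable, which contradicts \eqref{eq:hajek}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

We first estimate $v_b$. Fix $o\in U_{min}$. Let $\mathsf G_b$ be the Green function of the electrical network with conductances $\alpha(e)e^{-b\ell(e)}$, grounded at $o$. It is symmetric, it satisfies $0\leq\mathsf G_b(x,y)\leq\mathsf G_b(y,y)$, and $\mathsf G_b(y,y)$ is the effective resistance between $y$ and $o$ \citep[Chapter 2]{LP16}. An optimal path bounds this resistance from above, and the edges leaving $\mathcal A(y,H(y,o))$ bound it from below. Hence $\mathsf G_b(y,y)\asymp e^{bH(y,o)}$. With $\bar U=U-\mu_b(U)$, we have
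\begin{equation}\label{eq:green}
v_b(x)-v_b(o)=\sum_{y\neq o}\mathsf G_b(x,y)\,w_b(y)\,\bar U(y).
\end{equation}
As $\mu_b(v_b)=0$, it follows that $\max|v_b|\leq Ce^{cb}$.

From now on $\M$, $\mu$, $v$ and $\bar U$ are evaluated at $b=\beta(t)$. Put $q=c/(c+\epsilon)<1$, so that $\beta'\max|v|=O(t^{q-1})$. Each $v_b(x)$ is a ratio of exponential sums, and so is $\mu_b(v_b^2)>0$. By \eqref{eq:ratio}, we have $|\partial_bv|\leq C|v|$ for large $t$, and
$$\tfrac12\beta'^2\mu(v^2)\sim Kt^{-\gamma}\qquad\text{for some }K>0\text{ and }\gamma\geq2-2q>0.$$

By reversibility, the density $f=P_{0,t}(x,\cdot)/\mu$ satisfies $\partial_tf=\M f+\beta'\bar Uf$. Hence the remainder $r=f-1-\beta'v$ has $\mu(r)=0$ and
$$\partial_tr=\M r+\beta'\bar Ur+\beta'^2(\bar Uv-\partial_bv)-\beta''v.$$
Let $y(t)=\mu(r^2)$. The last two terms above have $\ell^2(\mu)$ norm $O(t^{-1-\gamma/2})$. So \eqref{eq:gap} and Young's inequality give, for large $t$,
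$$y'\leq-2A(t+1)^{-q}y+Ct^{-1}y+Ct^{-1-\gamma/2}\sqrt y\leq-At^{-q}y+Ct^{q-2-\gamma}.$$
Since $q<1$, every large multiple of $t^{2q-2-\gamma}$ is a supersolution from some fixed time on. Therefore $y(t)=o(t^{-\gamma})$, and $\frac12\mu((f-1)^2)\sim Kt^{-\gamma}$.

We have $\Ent_x(t)=\mu(\varphi(f-1))$, where $\varphi(s)=(1+s)\log(1+s)-s$. This function satisfies $0\leq\varphi(s)\leq s^2$, and $\varphi(s)\sim s^2/2$ as $s\to0$. Fix $\eta>0$. For large $t$ we have $|f-1|\leq2|r|$ on the set $\{|f-1|>\eta\}$, because $\beta'\max|v|\to0$. This set thus contributes $o(t^{-\gamma})$ both to $\Ent_x(t)$ and to $\mu((f-1)^2)$. Letting $\eta\to0$ proves that $\Ent_x(t)\sim Kt^{-\gamma}$.

Finally, suppose that $U_{min}=\{o\}$. For large $b$ we have $\mu_b(o)\asymp1$ and $\bar U\asymp1$ on $D$. By \eqref{eq:green},
$$\mu_b(v_b^2)\asymp\sum_{x\neq o}w_b(x)\big(v_b(x)-v_b(o)\big)^2\asymp\max_{x,y\neq o}w_b(x)w_b(y)^2\,\mathsf G_b(x,y)^2.$$
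Replacing both $x$ and $y$ by whichever of them has the larger weight $w_b$ does not decrease the last expression. So the maximum is attained on the diagonal, and it has order $\exp\{b\max_{y\neq o}(2H(y,o)-3U(y))\}$. This gives the stated value of $\gamma$. \qed

\section{Epilogue: Is slower cooling always safe?}\label{sec:epilogue}

If a schedule satisfies \eqref{eq:hajek}, then so does every warmer schedule. One might expect the same for convergence in relative entropy, so that any schedule above \eqref{eq:choi} would do. This fails on every landscape.

\begin{proposition}\label{prop:slow}
For every cooling schedule $T_0$ there is a cooling schedule $T\geq T_0$ under which $X$ is strongly ergodic and $\limsup_{t\to\infty}\max_x\Ent_x(t)=\infty$.
\end{proposition}

\begin{proof}
Let $b_1=0$ and $b_{n+1}=b_n+e^{2Bb_n}$. Let $t_1=0$, and choose $t_{n+1}\geq t_n+e^{|c|b_n}$ so large that $1/T_0(t_{n+1})\geq b_{n+1}$. Set $\beta=b_n$ on $[t_n,t_{n+1})$. Then $T\geq T_0$, and each of these intervals contributes at least $1$ to the integral in \eqref{eq:hajek}. Since $\theta_B(b,t_{n+1})=0$ for $b\geq b_n$,
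$$\beta(t_{n+1})\Phi(t_{n+1})\geq b_{n+1}e^{-Bb_n}/B\geq e^{Bb_n}/B\to\infty.$$
The claim follows from \eqref{eq:entPhi}.
\end{proof}

In particular, convergence in relative entropy cannot be characterized by any test of the form $\int_0^\infty g(T(t))\dd t=\infty$ with $g\geq0$ non-decreasing. A criterion must take account of sudden drops in temperature, as \eqref{eq:crit} does.

\section{Conclusion and future work}\label{sec:conclusion}

We have characterized the non-increasing cooling schedules under which $X^{M_2}$ and $X^{M_1}$ converge in relative entropy. Total variation is governed by the hill-climbing constant alone. Relative entropy also depends on the depths $d_h$, the prefactors $a_h$ and the multiplicities $m_h$.

Several questions remain. The constant in Theorem \ref{thm:finite} is not explicit, and the proof gives no useful control of it as the state space grows. Reversibility enters in particular through \eqref{eq:a} and \eqref{eq:rev}, so the generalized annealing chains of \citet{Trouve96} and \citet{DM99} would need further arguments. Finally, an exact criterion for R\'enyi divergences of order greater than $1$ would require estimates of the same precision for the mass of each energy level.

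\begin{thebibliography}{99}

\bibitem[Bovier et~al.(2002)]{BEGK02}
A.~Bovier, M.~Eckhoff, V.~Gayrard, and M.~Klein.
\newblock Metastability and low lying spectra in reversible Markov chains.
\newblock \emph{Comm. Math. Phys.}, 228:219--255, 2002.

\bibitem[Catoni(1991a)]{Catoni91a}
O.~Catoni.
\newblock Sharp large deviations estimates for simulated annealing algorithms.
\newblock \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 27(3):291--383, 1991a.

\bibitem[Catoni(1991b)]{Catoni91b}
O.~Catoni.
\newblock Applications of sharp large deviations estimates to optimal cooling schedules.
\newblock \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 27(4):463--518, 1991b.

\bibitem[Catoni(1992)]{Catoni92}
O.~Catoni.
\newblock Rough large deviation estimates for simulated annealing: application to exponential schedules.
\newblock \emph{Ann. Probab.}, 20(3):1109--1146, 1992.

\bibitem[Chiang and Chow(1989)]{CC89}
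T.-S. Chiang and Y.~Chow.
\newblock A limit theorem for a class of inhomogeneous Markov processes.
\newblock \emph{Ann. Probab.}, 17(4):1483--1502, 1989.

\bibitem[Choi(2019)]{Choi19}
M.~C.~H. Choi.
\newblock An improved variant of simulated annealing that converges under fast cooling.
\newblock arXiv:1901.10269, 2019.

\bibitem[Choi(2020)]{Choi20}
M.~C.~H. Choi.
\newblock On the convergence of an improved discrete simulated annealing via landscape modification.
\newblock arXiv:2011.09680, 2020.

\bibitem[Coderch et~al.(1983)]{CWSC83}
M.~Coderch, A.~S. Willsky, S.~S. Sastry, and D.~A. Casta\~non.
\newblock Hierarchical aggregation of singularly perturbed finite state Markov processes.
\newblock \emph{Stochastics}, 8:259--289, 1983.

\bibitem[Del~Moral and Miclo(1999)]{DM99}
P.~Del~Moral and L.~Miclo.
\newblock On the convergence and applications of generalized simulated annealing.
\newblock \emph{SIAM J. Control Optim.}, 37(4):1222--1250, 1999.

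\bibitem[Hajek(1988)]{Hajek88}
B.~Hajek.
\newblock Cooling schedules for optimal annealing.
\newblock \emph{Math. Oper. Res.}, 13(2):311--329, 1988.

\bibitem[He et~al.(2026)]{He26}
Y.~He, T.~Jiang, Z.~Lei, S.~Wang, and C.~Zhang.
\newblock Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework.
\newblock arXiv:2605.05877, 2026.

\bibitem[Holley and Stroock(1988)]{HS88}
R.~Holley and D.~Stroock.
\newblock Simulated annealing via Sobolev inequalities.
\newblock \emph{Comm. Math. Phys.}, 115(4):553--569, 1988.

\bibitem[Hwang and Sheu(1992)]{HwS92}
C.-R. Hwang and S.-J. Sheu.
\newblock Singular perturbed Markov chains and exact behaviors of simulated annealing processes.
\newblock \emph{J. Theoret. Probab.}, 5(2):223--249, 1992.

\bibitem[Kato(1966)]{Kato66}
T.~Kato.
\newblock \emph{Perturbation theory for linear operators}.
\newblock Springer, 1966.

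\bibitem[Kirkpatrick et~al.(1983)]{KGV83}
S.~Kirkpatrick, C.~D. Gelatt, and M.~P. Vecchi.
\newblock Optimization by simulated annealing.
\newblock \emph{Science}, 220(4598):671--680, 1983.

\bibitem[Lyons and Peres(2016)]{LP16}
R.~Lyons and Y.~Peres.
\newblock \emph{Probability on trees and networks}.
\newblock Cambridge University Press, 2016.

\bibitem[Miclo(1992)]{Miclo92}
L.~Miclo.
\newblock Recuit simul\'e sans potentiel sur un ensemble fini.
\newblock In \emph{S\'eminaire de Probabilit\'es XXVI}, Lecture Notes in Math. 1526, pages 47--60. Springer, 1992.

\bibitem[Miclo(1995)]{Miclo95}
L.~Miclo.
\newblock Une \'etude des algorithmes de recuit simul\'e sous-admissibles.
\newblock \emph{Ann. Fac. Sci. Toulouse Math. (6)}, 4(4):819--877, 1995.

\bibitem[Tanaka(2008)]{Tanaka08}
T.~Tanaka.
\newblock Re`class'ification of `quant'ified classical simulated annealing.
\newblock arXiv:0810.0557, 2008.

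\bibitem[Trouv\'e(1996)]{Trouve96}
A.~Trouv\'e.
\newblock Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms.
\newblock \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32(3):299--348, 1996.

\bibitem[Tsitsiklis(1989)]{Tsitsiklis89}
J.~N. Tsitsiklis.
\newblock Markov chains with rare transitions and simulated annealing.
\newblock \emph{Math. Oper. Res.}, 14(1):70--90, 1989.

\end{thebibliography}

\end{document}
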